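# The cost of never shrinking the trust region at singular solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothing method of Tong, Li and Qi for semismooth equations combines a trust region with a line search and never decreases the radius. We study it when the Jacobians may be singular. Suppose that a local error bound holds and that the smoothed Jacobians are uniformly Lipschitz near the solution set, on a bounded level set. Then the number of iterations needed to reach a residual $\tau$, in the worst case over starting points near the solutions, has the exponent
$$\nu=1+\frac{4\ln a}{\ln(1/(1-\eta_2))},$$
where $a$ is the enlargement factor of the radius and $\eta_2$ is the threshold for enlarging it. Every exponent $\nu'>\nu$ gives a bound $O(\tau^{-\nu'})$, and every $\nu'<\nu$ fails for some polynomial system in two variables. Keeping the radius between two positive constants lowers the exponent to exactly 1. We also give a polynomial system in three variables, with an error bound, on which Newton's method with the Armijo rule drives the residual to zero but winds forever around a circle of solutions, from an open set of starting points. A semismooth variant has the same behaviour and satisfies the global convergence assumptions of Tong, Li and Qi.

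*Keywords:* Semismooth equation; Trust region method; Line search; Error bound; Worst-case complexity

## 1. Introduction

A locally Lipschitzian map $H:\mathbb R^n\to\mathbb R^n$ is semismooth [7,10] if it is directionally differentiable and, at every $z$, satisfies $H(z+h)-H(z)-Vh=o(\|h\|)$ for $V$ in the Clarke Jacobian $\partial H(z+h)$. We consider the equation
$$H(z)=0 \tag{1.1}$$
and denote its solution set by $S$. A smoothing function is a family of $C^1$ maps $H^\varepsilon$, $\varepsilon>0$, with
$$\|H^\varepsilon(z)-H(z)\|\le\mu\varepsilon\quad\text{for all }z. \tag{1.2}$$
It is Jacobian consistent [4] if $\operatorname{dist}(\nabla H^\varepsilon(z),\partial_CH(z))\to0$ as $\varepsilon\to0$ for each $z$, where $\partial_CH=\partial H_1\times\dots\times\partial H_n$.

Tong, Li and Qi [12] solve (1.1) through the subproblems
$$\min\{\|H^{\varepsilon_k}(z_k)+\nabla H^{\varepsilon_k}(z_k)d\|:\ \|d\|\le\Delta_k\}. \tag{1.3}$$
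Following Nocedal and Yuan [8], they backtrack along a rejected step instead of solving (1.3) again. Their radius is multiplied by $a>1$ whenever the ratio of actual to predicted reduction reaches $\eta_2$, and it is never decreased. One motivation given in [12] is that (1.3) remains solvable when the Jacobian is singular. The theorems of [12], however, assume nonsingularity, both on a level set and at the solution. We ask what this radius rule achieves when those assumptions are removed.

The usual substitute for nonsingularity at a solution is the error bound
$$\operatorname{dist}(z,S)\le\kappa\|H(z)\|. \tag{1.4}$$
For smooth equations, (1.4) gives quadratic convergence of a Levenberg–Marquardt method [13] and superlinear convergence of trust region methods whose radius tends to zero [5,14]. Burke and Ferris [2] combine a fixed radius with backtracking, but their fast local rate requires a regularity condition, which for (1.1) means nonsingularity. Rebjock and Boumal [11] observe that exact trust region steps can be long near nonisolated minimizers, and they obtain fast convergence with an inexact solver. These results give no rate for a nondecreasing radius under (1.4).

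We first show that global convergence does not require nonsingular Jacobians. Under (1.4) and smoothness near $S$, we then identify the worst-case complexity exponent as
$$\nu=1+\frac{2\ln a}{\ln(1/\theta)},\qquad \theta=\sqrt{1-\eta_2}. \tag{1.5}$$
The common choice $a=2$, $\eta_2=3/4$ gives $\nu=3$. The lower bound uses the attraction of Newton iterates to points where the Jacobian is singular, a phenomenon found by Powell [9] and studied in [3]. The trust region prevents the iterates from stalling there, but their progress slows in proportion to the square of a radius that earlier successful steps have inflated.

Finally, we show that the iterates need not converge, even for a polynomial system satisfying (1.4). The example also applies to Newton's method with the Armijo rule. The closest result we know is due to Mascarenhas [6], who used Whitney extension to fit a least squares problem in seven variables to one divergent Gauss–Newton sequence, with nonzero limiting residual. Our system is an explicit quartic, the residual tends to zero, and the starting points form an open set. The convergence theorem for line search methods on analytic functions [1] requires an angle condition, and the example shows that an error bound cannot replace that condition for Newton directions.

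Section 2 recalls the algorithm. Sections 3 and 4 treat global convergence and the rate. Section 5 proves that the exponent is sharp, and Section 6 gives the examples of divergence.

Norms are Euclidean, and $\nabla$ denotes a gradient or a Jacobian. We write $A\asymp B$ if $A/B$ lies between two positive constants. Smoothing functions are assumed Jacobian consistent, and for polynomial $H$ we take $H^\varepsilon=H$.

## 2. Algorithm

Write $H^k=H^{\varepsilon_k}$, $W^k=\frac12\|H^k\|^2$, $F_k=H^k(z_k)$ and $J_k=\nabla H^k(z_k)$. The method of [12] can be stated as follows.

**Algorithm 2.1**

*Step 0:* Fix $a>1$, $0<\eta_1<\eta_2<1$, $\alpha,\eta\in(0,\frac12)$, $\beta\in(0,1)$ and $\Delta_0,\bar\mu>0$. Take $z_0$ and $\varepsilon_0$ with $0<\mu\varepsilon_0\le\alpha\|H(z_0)\|$. Set $k=0$.

*Step 1:* Let $d_k$ be any solution of (1.3), and put
$$P_k=\tfrac12\|F_k\|^2-\tfrac12\|F_k+J_kd_k\|^2,\qquad D_k=-F_k^{\mathrm T}J_kd_k,\qquad r_k=\frac{W^k(z_k)-W^k(z_k+d_k)}{P_k}.$$

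*Step 2:* If $r_k\ge\eta_1$, let $t_k=1$. Otherwise let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
$$W^k(z_k)-W^k(z_k+td_k)\ge\eta tD_k. \tag{2.1}$$
Set $z_{k+1}=z_k+t_kd_k$, and stop if $H(z_{k+1})=0$.

*Step 3:* Set $\Delta_{k+1}=a\Delta_k$ if $r_k\ge\eta_2$, and $\Delta_{k+1}=\Delta_k$ otherwise.

*Step 4:* If $\|H(z_{k+1})\|\ge\alpha\|H(z_k)\|+\mu\varepsilon_k/\alpha$, keep $\varepsilon_{k+1}=\varepsilon_k$. Otherwise choose
$$0<\varepsilon_{k+1}\le\min\Big\{\frac{\varepsilon_k}2,\ \frac{\alpha}{2\mu}\|H(z_{k+1})\|,\ \frac12\|H(z_{k+1})\|^2\Big\} \tag{2.2}$$
with $\operatorname{dist}(J_{k+1},\partial_CH(z_{k+1}))\le\bar\mu\varepsilon_k$. Increase $k$ and return to Step 1.

We allow $\varepsilon_0$ to be twice as large as in [12], so that the tail of a run is again a run. By a *capped variant* we mean the same algorithm with Step 3 replaced by any rule that keeps $\Delta_k$ in a fixed interval $[\Delta_0,\bar\Delta]$.

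The function $t\mapsto\|F_k+tJ_kd_k\|^2$ is minimized over $[0,1]$ at $t=1$, and $P_k=D_k-\frac12\|J_kd_k\|^2$. Hence
$$P_k\le D_k,\qquad \|J_kd_k\|^2\le D_k,\qquad \|J_kd_k\|\le\|F_k\|. \tag{2.3}$$

We measure progress by a quantity that does not increase when $\varepsilon_k$ changes. Put
$$h_k=\|H(z_k)\|,\quad f_k=\|F_k\|,\quad f_k^+=\|H^k(z_{k+1})\|,\quad e_k=\mu\varepsilon_k,\quad \Psi_k=f_k+3e_k.$$

**Lemma 2.1.** *As long as the iterates are defined, $e_k\le\alpha h_k$ and*
$$h_k\le\Psi_k\le h_k+4e_k\le3h_k,\qquad \Psi_k\le4f_k,\qquad \Psi_{k+1}\le\Psi_k-(f_k-f_k^+). \tag{2.4}$$

**Proof.** Step 0 and both branches of Step 4 give $e_k\le\alpha h_k$. Since $|f_k-h_k|\le e_k$ and $\alpha<\frac12$, we have $e_k\le f_k$, and the bounds on $\Psi_k$ follow. The last inequality is an equality if $\varepsilon_{k+1}=\varepsilon_k$. Otherwise $e_{k+1}\le e_k/2$, and (1.2) gives
$$\Psi_{k+1}\le f_k^++e_k+4e_{k+1}\le f_k^++3e_k.\qquad\square$$

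## 3. Global convergence

In this section we use the following two assumptions.

**Assumption 1.** The set $L_0=\{z:\|H(z)\|\le h_0+4e_0\}$ is bounded.

**Assumption 2.** If $z\in L_0$ and $0<\mu\varepsilon\le\alpha\|H(z)\|$, then $\nabla H^\varepsilon(z)^{\mathrm T}H^\varepsilon(z)\ne0$.

In [12], the larger set
$$\Big\{z:\ \|H(z)\|\le\frac{2-\alpha}{1-2\alpha}h_0\Big\} \tag{3.1}$$
is assumed bounded, and every $\nabla H^\varepsilon$ is assumed nonsingular on it. Those conditions imply ours. The division into cases below follows [12].

**Theorem 3.1.** *Under Assumptions 1 and 2, Algorithm 2.1 and its capped variants are well defined. Each run either stops at a solution or satisfies $h_k\to0$.*

**Proof.** If $z_k\in L_0$, then $J_k^{\mathrm T}F_k\ne0$. Thus $D_k\ge P_k>0$, Step 2 terminates, and $f_k^+<f_k$. By (2.4) and induction, $\Psi_k$ decreases and all iterates lie in $L_0$. Consider an infinite run, and let $\Psi_*=\lim\Psi_k$.

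If $\varepsilon_k$ is reduced infinitely often, then $e_k\to0$ and $h_k\to\Psi_*$. Also $h_{k+1}<\alpha h_k+e_k/\alpha$ infinitely often. Hence $\Psi_*\le\alpha\Psi_*$, and $\Psi_*=0$.

Otherwise $\varepsilon_k=\bar\varepsilon$ and $W^k=\bar W$ for large $k$. The iterates then lie in the compact set $\{z\in L_0:\alpha\|H(z)\|\ge\mu\bar\varepsilon\}$, on which $\nabla\bar W\neq0$. The Cauchy estimate
$$P_k\ge\tfrac12\|\nabla\bar W(z_k)\|\min\{\Delta_0,\ \|\nabla\bar W(z_k)\|/\|J_k\|^2\}$$
shows that $P_k\ge P>0$. So $r_k\ge\eta_1$ only finitely often, and the radii are bounded. By uniform continuity of $\nabla\bar W$ on bounded sets, there is $\bar t\in(0,1]$ such that (2.1) holds for all $t\le\bar t$ and all large $k$. Each late iteration then lowers $\bar W$ by at least $\eta\beta\bar tP$, which is impossible. $\square$

## 4. Rate of convergence

We replace nonsingularity at a solution by the following assumption.

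**Assumption 3.** The set $S$ is nonempty, and there are $\bar h,\kappa,L>0$ such that $\Omega=\{z:\|H(z)\|<\bar h\}$ is bounded, (1.4) holds on $\Omega$, and $\nabla H^\varepsilon$ is $L$-Lipschitz on $\Omega$ whenever $\mu\varepsilon\le\bar h$.

This allows nonisolated solutions, but it confines the nonsmoothness of $H$ to the complement of $\Omega$. Write $m_k=\|F_k+J_kd_k\|$.

**Lemma 4.1.** *Under Assumption 3, there are $\delta\in(0,\frac19)$ and $c_1\in(0,1)$ with the following property. If $h_0\le\delta$ and the radii are any numbers not smaller than $\Delta_0$, then the iteration is well defined and*
$$m_k\le e_k+\tfrac12L\kappa^2h_k^2,\qquad \Psi_{k+1}\le(1-c_1t_k)\Psi_k,\qquad t_k\ge c_1\Psi_k/\Delta_k^2. \tag{4.1}$$

**Proof.** By induction we may assume $h_k\le\Psi_k\le3\delta$. The compact set $S$ lies in the open set $\Omega$. For small $\delta$, a ball of fixed radius about $z_k$ therefore lies in $\Omega$ and contains a nearest solution $\bar z$, and $\|\bar z-z_k\|\le\Delta_0$. Testing (1.3) with $\bar z-z_k$ and using $\|H^k(\bar z)\|\le e_k$ gives the first inequality.

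Fix $\vartheta\in(\alpha/(1-\alpha),1)$. Since $e_k\le\alpha h_k$ and $f_k\ge(1-\alpha)h_k$, we have $m_k\le\vartheta f_k$ for small $\delta$. Hence
$$D_k\ge P_k\ge c_0f_k^2,\qquad c_0=\tfrac12(1-\vartheta^2).$$
Either branch of Step 2 now gives $f_k-f_k^+\ge\min\{\eta,\eta_1\}c_0t_kf_k$. The second inequality follows from (2.4).

Put $\bar t=(\frac12-\eta)c_0f_k/(L\Delta_k^2)$, which is less than 1 for small $\delta$. Let $0<t\le\bar t$. The step $td_k$ has length $O(\delta)$, so it stays in the ball above. The Taylor remainder of $H^k$ along it has norm at most
$$E=\tfrac12Lt^2\Delta_k^2\le\tfrac12(\tfrac12-\eta)c_0tf_k\le f_k.$$
By (2.3),
$$W^k(z_k+td_k)\le\tfrac12\big(\|F_k+tJ_kd_k\|+E\big)^2\le W^k(z_k)-\tfrac12tD_k+2f_kE\le W^k(z_k)-\eta tD_k.$$
Thus $t_k\ge\beta\bar t$, which gives the third inequality. $\square$

The next lemma bounds the growth of the radius in terms of the progress made.

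**Lemma 4.2.** *Let Assumption 3 hold, and let $p>\ln a/\ln(1/\theta)$. There is $C>0$ such that every run of Algorithm 2.1 with $h_0\le\delta$ satisfies $\Delta_k\le C\Delta_0\Psi_k^{-p}$.*

**Proof.** Let $K=\{j:r_j\ge\eta_2\}$. For $j\in K$ we have $t_j=1$ and $(f_j^+)^2\le\theta^2f_j^2+\eta_2m_j^2$. By (2.4) and (4.1),
$$\Psi_{j+1}\le(1-c_1)\Psi_j,\qquad \Psi_{j+1}\le\theta\Psi_j+4e_j+\tfrac12L\kappa^2\Psi_j^2. \tag{4.2}$$
Choose $\theta'\in(\theta,1)$ with $\ln a/\ln(1/\theta')<p$. There is $\gamma>0$ such that every $j\in K$ satisfies at least one of
$$\text{(a) }\Psi_{j+1}\le\theta'\Psi_j,\qquad\text{(b) }\Psi_j>\gamma,\qquad\text{(c) }e_j>\gamma\Psi_j.$$
We count the indices $j\in K$ with $j<k$. At most $\ln(1/\Psi_k)/\ln(1/\theta')$ of them are of type (a). By the first inequality in (4.2), only $O(1)$ are of type (b).

An index of type (c) with $e_j=e$ has $3e\le\Psi_j<e/\gamma$. So each value $e$ accounts for $O(1)$ such indices. If $e$ occurs at an index $j$ of type (c), then by (2.2) every later, different value $e'$ satisfies
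$$e'\le e/2,\qquad e'\le\tfrac12\mu\Psi_j^2\le\frac{\mu}{2\gamma^2}e^2.$$
The values that occur at indices of type (c) therefore decrease doubly exponentially after $O(1)$ terms. Those that occur before iteration $k$ exceed $\gamma\Psi_k$. Consequently
$$\#\{j\in K:j<k\}\le\frac{\ln(1/\Psi_k)}{\ln(1/\theta')}+O\big(1+\ln\ln(1/\Psi_k)\big).$$
The radius is multiplied by $a$ exactly at these indices, and the claim follows. $\square$

**Theorem 4.1.** *Let Assumption 3 hold, and let $\nu'>\nu$.*

(i) *There are $\delta,C>0$ such that every run of Algorithm 2.1 with $h_0\le\delta$ satisfies $h_k\le Ck^{-1/\nu'}$ for $k\ge1$. Thus $h_k\le\tau$ after $O(\tau^{-\nu'})$ iterations.*

(ii) *If Assumptions 1 and 2 also hold, then $h_k=O(k^{-1/\nu'})$ without the restriction on $h_0$, with a constant that depends on the run.*

(iii) *For a capped variant, both statements hold with 1 in place of $\nu'$.*

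**Proof.** Write $\nu'=1+2p$. Lemmas 4.1 and 4.2 give $\Psi_{k+1}\le(1-c_2\Psi_k^{\nu'})\Psi_k$ with $c_2>0$. Hence
$$\Psi_{k+1}^{-\nu'}\ge\Psi_k^{-\nu'}+c_2\nu',$$
which proves (i). The number $\delta$ in Lemma 4.1 depends on the radii only through their lower bound. By Theorem 3.1, we may therefore apply (i) to a tail of the run, and this proves (ii). For bounded radii, the same argument works with $p=0$. $\square$

## 5. Sharpness of the exponent

For constants $b,c>0$ and $z=(x,y)$, let
$$H(z)=\big(\rho,\ \rho(u^2-b\rho^2)\big),\qquad \rho=x^2+y^2-1,\qquad u=y^2-c\rho. \tag{5.1}$$
Here $S$ is the unit circle, and $\|H(z)\|\ge|\rho|\ge\operatorname{dist}(z,S)$ everywhere. So Assumption 3 holds.

Write $J=\nabla H$, and let a dot denote the derivative along a vector $d=(d_x,d_y)$. Then $\dot u=2yd_y-c\dot\rho$, and
$$\rho(z+td)=\rho+t\dot\rho+t^2\|d\|^2,\qquad u(z+td)=u+t\dot u+t^2(d_y^2-c\|d\|^2). \tag{5.2}$$
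A direct calculation gives $\det J=8xy\rho u$ and
$$H+Jd=\big(\rho+\dot\rho,\ (u^2-3b\rho^2)(\rho+\dot\rho)+2\rho(b\rho^2+u\dot u)\big).$$
Where $J$ is nonsingular, the Newton step $d^N$ is therefore determined by
$$2xd^N_x+2yd^N_y=-\rho,\qquad 2yd^N_y=-c\rho-b\rho^2/u. \tag{5.3}$$

We first show that the method is slow near the curve $u=0$. For $s>0$ and $\Delta\ge\Delta_0$, define the open set
$$T(s,\Delta)=\{z:\ x,y>0,\ \ \rho>s/2,\ \ \|H\|<2s,\ \ |u|<12\sqrt c\,s^{3/2}/\Delta\}.$$

**Lemma 5.1.** *Let $b\ge100c$. For all sufficiently small $s$ and all $\Delta\ge\Delta_0$, the following hold with $T=T(s,\Delta)$ and $\Delta_k=\Delta$.*

(i) *If $z_k\in T$ and $u(z_k)\ne0$, then $\Delta_{k+1}=\Delta$ and $\rho(z_{k+1})\ge\rho(z_k)-8s^2/\Delta^2$. Moreover, $z_{k+1}\in T$ unless $\rho(z_{k+1})\le s/2$.*

(ii) *For almost every $z_k\in T$, the iterates satisfy $u\ne0$ as long as they remain in $T$.*

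**Proof.** All estimates are for $s\to0$, uniformly in $\Delta\ge\Delta_0$ and $z=z_k\in T$. We have
$$u=o(\rho),\qquad y=(1+o(1))\sqrt{c\rho},\qquad z\to(1,0),\qquad H=\rho\,(1,o(1)).$$

(i) By (5.3), $d^N_y$ has the sign of $-u$, and
$$|d^N_y|=(1+o(1))\frac{b\rho^{3/2}}{2\sqrt c\,|u|}\ge(1+o(1))\frac{b\Delta}{48\sqrt2\,c}>\Delta.$$
So the solution $d$ of (1.3) has $\|d\|=\Delta$ and satisfies $J^{\mathrm T}(H+Jd)=-\lambda d$ with $\lambda\ge0$. It follows that $d^N-d=\lambda(J^{\mathrm T}J)^{-1}d$, and hence $d^{\mathrm T}d^N>0$.

For both $d$ and $d^N$ we have $|\dot\rho|\le\|H\|$, by (2.3) and (5.3). Since $2xd_x=\dot\rho-2yd_y$, both vectors make an angle $o(1)$ with the $y$-axis. Their $y$-components thus have the same sign, and
$$\dot u=-(2+o(1))\sqrt{c\rho}\,\Delta\operatorname{sign}u\quad\text{along }d. \tag{5.4}$$

Let $t$ be the accepted steplength, so that $\|H(z+td)\|\le\|H\|$. By (5.2), $t^2\Delta^2\le2\|H\|$, and the whole step stays within $o(1)$ of $(1,0)$. The Hessian of $H_2$ vanishes at $(1,0)$, because $H_2$ is a cubic form in $\rho$ and $u$. Therefore
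$$H(z+td)=H+tJd+t^2\Delta^2(1,o(1)).$$
Take the inner product with $H/\|H\|$ and use $\|Jd\|\le\|H\|$. This gives $(1+o(1))t^2\Delta^2\le t\|H\|$, so
$$t\le2\rho/\Delta^2\le4s/\Delta^2<1. \tag{5.5}$$
Hence $r_k<\eta_1$ and the radius is unchanged. By (5.2), $\rho$ decreases by at most $t\|H\|\le8s^2/\Delta^2$.

By (5.2), (5.4) and (5.5), the change in $u$ is $t\dot u+O(t\rho)=(1+o(1))t\dot u$. Its sign is opposite to that of $u$, and its modulus is at most
$$(4+o(1))\sqrt c\,(2s)^{3/2}/\Delta<12\sqrt c\,s^{3/2}/\Delta.$$
So the bound on $|u|$ is preserved. The step has length $O(s)$, so $x$ and $y$ remain positive. This proves (i).

(ii) On $T\setminus\{u=0\}$, the solution $d=\Delta(\cos\phi,\sin\phi)$ is unique and depends continuously on $z$. With $d^\perp=\partial d/\partial\phi$, it satisfies
$$G(z,\phi):=(H+Jd)^{\mathrm T}Jd^\perp=0.$$
Since $d^\perp$ is nearly parallel to $\nabla\rho$, we have
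$$\partial_\phi G=\|Jd^\perp\|^2+\lambda\Delta^2\ge\Delta^2,\qquad \nabla_zG=O(\Delta^2).$$
By the implicit function theorem, $d(z)$ is $C^1$ with derivative $O(\Delta)$. For each $t=\beta^i\le4s/\Delta^2$, the map $z\mapsto z+td(z)$ then has derivative $I+O(s)$ and is a local diffeomorphism. Preimages of null sets under such maps are null. The curve $u=0$ is null, and there are only countably many finite compositions of these maps. This proves (ii). $\square$

We next steer the iterates into this region after any prescribed number of enlargements.

**Lemma 5.2.** *Let $0<\ell<\sqrt\theta$. There are $b,c>0$ with $b\ge100c$ and the following property. For each $\delta>0$ there is $c_3>0$ such that, for each $m\ge1$, some $z_0$ with $h_0<\delta$ satisfies:*

(i) *From all starting points near $z_0$, the first $m$ iterations are full Newton steps with nonsingular Jacobians and $r_k>\eta_2$. The map $z_0\mapsto z_m$ is a local diffeomorphism.*

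(ii) *The point $z_m$ has $x,y>0$, $u=0$ and $c_3\ell^{2m}\le\rho(z_m)\le\delta\theta^m$.*

**Proof.** Choose $v_1\in(\ell,\sqrt\theta)$, and put
$$\sigma_1=\frac{v_1}{1-\ell},\qquad b=(c-\sigma_1^2)(c-2v_1\sigma_1).$$
Take $c$ so large that both factors are positive and $b\ge100c$.

In the region $x,\rho>0$, use the coordinates $(\sigma,\rho)$ with $\sigma=y/\sqrt\rho$. Then $u=(\sigma^2-c)\rho$, and (5.3) becomes
$$d^N_y=-v(\sigma)\sqrt\rho,\qquad d^N_x=\frac{(2\sigma v-1)\rho}{2x},\qquad v(\sigma)=\frac1{2\sigma}\Big(c-\frac b{c-\sigma^2}\Big).$$
The function $v$ decreases from $v_1$ to 0 on $[\sigma_1,\bar\sigma]$, where $\bar\sigma=\sqrt{c-b/c}<\sqrt c$. Hence $\Gamma(\sigma)=\sigma/v(\sigma)-1$ has a positive derivative on $[\sigma_1,\bar\sigma)$ and tends to infinity at $\bar\sigma$. Also $\Gamma(\sigma_1)=\ell/(1-\ell)<\sigma_1$. Fix $\sigma_2\in(\sigma_1,\bar\sigma)$ with $\Gamma(\sigma_2)>\sqrt c$.

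By (5.2), the full Newton step maps $(\sigma,\rho)$ to
$$\sigma_+=\frac{\sigma-v}{V},\qquad \rho_+=\rho V^2,\qquad V=\Big(v^2+\frac{\rho(2\sigma v-1)^2}{4(1+\rho-\sigma^2\rho)}\Big)^{1/2}.$$
These formulas are smooth near $[\sigma_1,\sigma_2]\times\{0\}$. On that segment $\sigma_+=\Gamma(\sigma)$, and the Jacobian determinant of the map is $\Gamma'v^2>0$. Moreover $V^2\le v_1^2+O(\rho)$, and $\|H\|/|\rho|\to1$ as $z\to(1,0)$.

Thus, for small $\rho_*$, the Newton map is a local diffeomorphism at every point of $B=[\sigma_1,\sigma_2]\times(0,\rho_*]$, and on $B$ we have
$$\|H\|<\delta,\quad \|d^N\|<\Delta_0,\quad x_+>0,\quad 0<\rho_+<\rho,\quad \|H(z_+)\|<\theta\|H(z)\|.$$
We may also assume that $\sigma_+<\sigma_1$ on the side $\sigma=\sigma_1$, and that $\sigma_+>\sqrt c$ on the side $\sigma=\sigma_2$. At and near each point of $B$, the algorithm takes the full Newton step, with $r_k>1-\theta^2=\eta_2$.

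Consider a path in $B$ that joins the two sides. Its image contains a subpath of the same kind, and also a point with $\sigma=\sqrt c$. Starting from the segment $\rho=\rho_*$ and applying this $m$ times, we obtain $z_0,\dots,z_{m-1}\in B$ with $\sigma(z_m)=\sqrt c$. This gives (i), $u(z_m)=0$ and $\rho(z_m)\le\delta\theta^m$.

Finally, $y_+=y(1-v/\sigma)\ge\ell y$ on $B$. Hence $\rho(z_m)=y_m^2/c\ge\ell^{2m}\sigma_1^2\rho_*/c$. $\square$

**Theorem 5.1.** *Fix any parameters in Algorithm 2.1 and any $\nu'\in(0,\nu)$. There is a system (5.1) with the following property. For every $\delta>0$ and all sufficiently small $\tau>0$, there is a set of starting points of positive measure, all with $h_0<\delta$, from which*
$$h_k>\tau\quad\text{for all }k\le\tau^{-\nu'}.$$
*The Jacobian is nonsingular at these iterates, so the corresponding subproblems have unique solutions.*

**Proof.** As $\ell\uparrow\sqrt\theta$, the number $\nu''=\ln(a^2/\theta)/\ln(\ell^{-2})$ tends to $\nu$. Choose $\ell$ with $\nu''>\nu'$, and take $b,c$ from Lemma 5.2. Let $m$ be the largest integer with $c_3\ell^{2m}\ge2\tau$, and take $z_0$ from that lemma. Put $s=\rho(z_m)$ and $\Delta=\Delta_m=a^m\Delta_0$. For small $\tau$, Lemma 5.1 applies and $z_m\in T(s,\Delta)$.

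By Lemma 5.2(i), almost every starting point near $z_0$ has its $m$th iterate in $T(s,\Delta)$, with $\rho>3s/4$, and outside the null set of Lemma 5.1(ii). By Lemma 5.1(i), the residual then exceeds $s/2\ge\tau$ for at least $\lfloor\Delta^2/(32s)\rfloor$ further iterations. Since
$$\frac{\Delta^2}{s}\ge\frac{\Delta_0^2}{\delta}\Big(\frac{a^2}\theta\Big)^m=\frac{\Delta_0^2}{\delta}\,\ell^{-2m\nu''}\asymp\tau^{-\nu''},$$
the result follows. $\square$

## 6. Divergence of the iterates

For $z=(x,y,w)$ and $\rho=x^2+y^2-1$, let
$$H(z)=(x\rho-yw,\ \ y\rho+xw,\ \ \rho^2-\rho w+w^2). \tag{6.1}$$
In this section we write $\zeta=x+iy$ and $u=\rho+iw=se^{i\phi}$. Then $H=(\zeta u,q)$, where $q=s^2(1-\frac12\sin2\phi)$. The solution set is the circle $S_0=\{|\zeta|=1,\ w=0\}$.

Since $q\ge s^2/2$, the level sets are bounded, and a small residual forces $s$ to be small. In that case $\|H\|\ge s/2\ge\operatorname{dist}(z,S_0)/2$. So Assumption 3 holds.

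Define $\frac\pi4<\phi_1<\phi_2<\frac\pi2$ by $\tan\phi_1=4/3$ and $\tan\phi_2=4/\beta$, and consider the open set
$$\Sigma=\{z:\ 0<s<s_0,\ \ \phi_1<\phi<\phi_2\}.$$

**Theorem 6.1.** *Let $\eta\in(0,\frac12)$ and $\beta\in(0,1)$, and let $s_0$ be sufficiently small. From every $z_0\in\Sigma$, Newton's method for (6.1) with the Armijo rule (2.1) is well defined, satisfies $h_k\asymp1/k$, and has every point of $S_0$ as an accumulation point. Algorithm 2.1 produces the same iterates under any radius rule with $\Delta_k\ge2$.*

**Proof.** Let $z\in\Sigma$, and put
$$\chi=\frac q{\partial_\phi q}=1+\frac{2-\tan\phi}{\tan^2\phi-1}.$$
On $[\phi_1,\phi_2]$ we have $\frac23\le\chi\le\frac{13}7$, with $\chi(\phi_1)=\frac{13}7$ and $\chi(\phi_2)<1$.

*The direction.* Write $\dot\zeta=(\xi+i\omega)\zeta$ with $\xi,\omega$ real. The first two Newton equations say that $\dot u=-(1+\xi+i\omega)u$. Then $\dot q=-2(1+\xi)q-\omega\,\partial_\phi q$, so the third equation, $\dot q=-q$, says that $\omega=-(1+2\xi)\chi$. The identity $\operatorname{Re}\dot u=2|\zeta|^2\xi$ becomes
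$$(2|\zeta|^2+\rho+2\chi w)\,\xi=-(\rho+\chi w).$$
Thus the Newton equations have a unique solution $d$, and
$$\xi=O(s),\qquad \omega=-\chi+O(s),\qquad \|d\|=\chi+O(s)<2.$$

*The steplength.* For $t\in(0,1]$, let a subscript $t$ denote evaluation at $z+td$. Put
$$\gamma=t|\dot\zeta|^2\cos\phi/s\asymp t/s.$$
We have $\zeta_t=\zeta(1+t\xi+it\omega)$ and $u_t=u+t\dot u+t^2|\dot\zeta|^2$. Hence
$$u_t/u=1-t(1-\gamma)+it(\chi-\gamma\tan\phi)+O(ts). \tag{6.2}$$
If $\gamma\ge2$, then $t/s$ is bounded away from zero, and
$$\|H(z+td)\|\ge|\zeta_tu_t|\ge(1+t/2)|\zeta u|>\|H(z)\|, \tag{6.3}$$
because $\|H(z)\|=(1+O(s^2))|\zeta u|$. All such steps, including $t=1$, are rejected.

If $\gamma\le2$, then $t=O(s)$, $|\zeta_t/\zeta|^2=1+O(ts)$ and $q_t^2-q^2=O(ts^4)$. By (6.2),
$$\|H(z+td)\|^2=\big[1-2t(1-\gamma+O(s))\big]\|H(z)\|^2.$$
For a Newton step $D_k=\|H(z)\|^2$, so (2.1) reads $1-\gamma+O(s)\ge\eta$. This holds if $\gamma\le\frac12$ and fails if $\gamma\ge1-\eta/2$. The accepted step therefore satisfies
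$$\beta/2<\gamma<1-\eta/2,\qquad t\asymp s. \tag{6.4}$$

*The orbit.* For the accepted step, (6.2) gives
$$s_t=s\big[1-t(1-\gamma+O(s))\big],\qquad \phi_t=\phi+t\big[\chi-\gamma\tan\phi+O(s)\big].$$
By (6.4), $\chi-\gamma\tan\phi$ exceeds $\frac{13}7-\frac43>\frac12$ at $\phi_1$ and is less than $-1$ at $\phi_2$. So $\phi$ moves inward on fixed neighbourhoods of the two endpoints, and it always moves by $O(s)$. Also $s-s_t\asymp s^2$. Hence $\Sigma$ is invariant for small $s_0$, and $h_k\asymp s(z_k)\asymp1/k$.

At iteration $k$, the argument of $\zeta$ decreases by $t(\chi+O(s))\asymp1/k$. These increments tend to zero and have an infinite sum, so the iterates accumulate at every point of $S_0$. $\square$

Replacing $H(z)$ by $H(2z/\Delta_0)$ covers any positive lower bound $\Delta_0$ on the radii. In particular, the exponent 1 in Theorem 4.1(iii) is attained, and no rule that keeps the radius away from zero can improve it.

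We now modify the example so that it also has the nonsingular smoothing required in [12].

**Theorem 6.2.** *Fix the parameters in Step 0. There are a semismooth map $\tilde H:\mathbb R^3\to\mathbb R^3$, a Jacobian consistent smoothing $\tilde H^\varepsilon$ with a constant $\mu$ as in (1.2), and a nonempty open set of starting points such that:*

(i) *The solution set is a closed disc, and (1.4) holds on $\mathbb R^3$.*

(ii) *The set (3.1) is bounded, and $\nabla\tilde H^\varepsilon$ is nonsingular on it for every $\varepsilon>0$.*

(iii) *Algorithm 2.1 gives $h_k\asymp1/k$, and its iterates accumulate at every point of the boundary circle of the disc.*

**Proof.** By scaling, we may assume $\Delta_0=2$. Redefine $s$ and $\phi\in[-\frac\pi2,\frac\pi2]$ by $se^{i\phi}=\max\{\rho,0\}+iw$. Take a smooth function $\psi(\phi)\in[0,1]$ that is supported in $(\frac\pi4,\frac\pi2)$, equals 1 near $[\phi_1,\phi_2]$, and is monotone on each side of this interval. Put
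$$l=w-\tfrac45s,\qquad \tilde H=\big(\zeta se^{i\psi\phi},\ \psi q+(1-\psi)l\big). \tag{6.5}$$
This map is built from polynomials, $\max\{\rho,0\}$, and positively homogeneous functions of degree one or two that are smooth off the origin. It is therefore semismooth [7]. It is $C^1$ off the disc $\{s=0\}$.

If $|\zeta|\ge1$, then $\|\tilde H\|\ge s$. If $|\zeta|\le1$, then $\psi=0$ and $\|\tilde H\|\ge|l|\ge s/5$. The distance to the disc is at most $s$. This proves (i) and the boundedness of all level sets.

*The smoothing.* Choose smooth functions $g_1,g_2$ on $[0,\infty)$ as follows. The function $g_1$ is a positive constant near 0, satisfies $0\le g_1'\le1$, and equals the identity on $[1,\infty)$. The function $g_2$ has values in $[0,1]$, vanishes on $[0,2]$, and equals 1 on $[3,\infty)$. For $\varepsilon\le1$ and $R=|\zeta|$, put
$$s^\varepsilon=\varepsilon g_1(s/\varepsilon),\qquad M=Rs^\varepsilon,\qquad \psi^\varepsilon=g_2(M/\varepsilon)\psi,\qquad l^\varepsilon=w-\tfrac45s^\varepsilon,$$
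$$\tilde H^\varepsilon=\big(\zeta s^\varepsilon e^{i\psi^\varepsilon\phi},\ N\big),\qquad N=\psi^\varepsilon q+(1-\psi^\varepsilon)l^\varepsilon.$$
For $\varepsilon>1$, put $\tilde H^\varepsilon=\tilde H^1$.

Let $\varepsilon\le1$. The map $\tilde H^\varepsilon$ is affine near the disc, so it is $C^1$ everywhere. It equals $\tilde H$ where $s\ge3\varepsilon$, because $\psi\ne0$ implies $R>1$. Elsewhere both maps are $O(\varepsilon)$. Hence (1.2) holds with some $\mu\ge4$, and Jacobian consistency holds off the disc.

On the disc, $\nabla\tilde H^\varepsilon\to\operatorname{diag}(0,0,1)$. For $R<1$ we have $\tilde H=(\zeta|w|,\ w-\frac45|w|)$, and this limit is the mean of the two one-sided Jacobians. It thus belongs to $\partial\tilde H\subset\partial_C\tilde H$. The same holds for $R=1$, since $\partial\tilde H$ has a closed graph.

*Nonsingularity.* Write $\{M,G\}=\partial_RM\,\partial_wG-\partial_wM\,\partial_RG$. Cylindrical coordinates give $\det\nabla\tilde H^\varepsilon=s^\varepsilon\{M,N\}$, which extends to the axis by continuity. Here
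$$\{M,N\}=\psi^\varepsilon\{M,q\}+(1-\psi^\varepsilon)\{M,l^\varepsilon\}+g_2(M/\varepsilon)\,\psi'\,(q-l^\varepsilon)\{M,\phi\}. \tag{6.6}$$
At every point,
$$\{M,l^\varepsilon\}=s^\varepsilon\big(1-\tfrac45\partial_ws^\varepsilon\big)+R\,\partial_Rs^\varepsilon>0.$$
Now let $s$ be small, so that $R<2$. On the support of $\psi^\varepsilon$ we then have $s^\varepsilon>\varepsilon$, so $s^\varepsilon=s$ there, and
$$\{M,G\}=s\,\partial_wG+2R^2s^{-1}\partial_\phi G.$$
For $\frac\pi4<\phi<\frac\pi2$, this is positive for both $G=q$ and $G=\phi$.

Note that $l=s(\sin\phi-\sin\phi_1)$. Where $\psi'>0$, we have $l<0<q$. Where $\psi'<0$, we have $l\ge s(\sin\phi_2-\sin\phi_1)>q$ for small $s$. The last term of (6.6) is therefore nonnegative. Thus $\det\nabla\tilde H^\varepsilon>0$ on a neighbourhood of the disc that does not depend on $\varepsilon$. By (i), this neighbourhood contains the set (3.1) when $z_0\in\Sigma$ and $s_0$ is small. This proves (ii).

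*The iterates.* At $z_k\in\Sigma$ we have $h_k\le2s$, so $\varepsilon_k\le s/4$ by Lemma 2.1. Hence $\tilde H^{\varepsilon_k}$ coincides with the map (6.1) near $z_k$, and at all trial points with $\gamma\le2$.

Every trial point has $\rho_t\ge\rho-O(ts)+t^2/4>0$, because $\rho\asymp s$. Since $s^\varepsilon\ge s$, the smoothed residual at a trial point is at least $|\zeta_tu_t|$. So (6.3) still rejects the steps with $\gamma\ge2$. The iterates are those of Theorem 6.1, which proves (iii). $\square$

We close with some comments on the scope of these results. Theorem 6.2 shows that the nonsingularity of $\partial_CH(z^*)$ in [12, Theorem 4.1] cannot be replaced by an error bound, since both the convergence of the sequence and the superlinear rate can then fail. In Theorem 5.1 the starting points depend on $\tau$, and we do not decide whether the upper bound holds at the endpoint $\nu'=\nu$. Finally, a small change in Step 3 removes the excess $\nu-1$. If the radius is enlarged only when $r_k\ge\eta_2$ and $\|d_k\|=\Delta_k$, then $\Delta_k\le\max\{\Delta_0,\ a\operatorname{diam}L_0\}$, and Theorem 4.1(iii) applies.
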